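# The Limits of Universal Vector Quantization for Federated Learning: Lattices Are Optimal up to a Stretched-Exponential Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dithered lattice quantization with entropy coding is an established way of compressing model updates in federated learning (FL). The classical converse leaves room for some other scheme to save about 0.61 bit on every block of $L$ parameters. In this work we close this gap in high dimension. We prove that no quantizer of a uniform source, fixed-rate or entropy-coded, improves on Zador's random-coding constant by a relative amount larger than $2\exp(-L^{1/500})$. Consequently, the optimal entropy-coded, fixed-rate and lattice quantization constants agree with one explicit expression up to a stretched-exponential error. This determines the high-resolution minimax error of federated averaging to the same accuracy. The results follow from a geometric inequality: nearly congruent balls of density $t$ leave uncovered a fraction at least $e^{-t}-\exp(-L^{1/500})$ of space, however they are placed.

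## I. Introduction

In FL [1], remote users repeatedly send model updates to a server over links of limited throughput. The UVeQFed scheme of Shlezinger, Chen, Eldar, Poor and Cui [2] compresses these updates by universal quantization [3], [4]. Blocks of $L$ parameters are dithered, rounded to a lattice, and entropy coded. The resulting error is proportional to the second moment of the lattice. This leaves open how small that moment can be, and whether a scheme with no lattice structure can do better.

Both questions belong to classical quantization theory. Zador [5] showed that high-resolution performance is governed by two constants, one for fixed-rate and one for entropy-coded quantizers (see also [6]). He bounded both from below by the second moment of a ball, and from above by the performance of a random codebook. Gersho's conjecture [7] predicts that the two constants coincide. Lattices approach the ball bound as $L$ grows [4], and come within a factor $1+O(1/L)$ of it [8]. However, Zador's bounds remain a constant number of bits per block apart. Conway and Sloane [9] conjectured a stronger lower bound based on the regular simplex.

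The underlying difficulty is to bound how much of space can be covered by balls of a given total density. At density one, random balls cover a fraction $1-1/e$, while the upper bound of Erdős, Few and Rogers [10] is about $0.92$. The closest earlier result is due to Hoehner and Kur [11]. They proved that $1-1/e$ is asymptotically optimal for antipodal families of $\exp(o(\sqrt L))$ spherical caps. Related extremal results concern maxima of Gaussian vectors [12] and Gaussian pair energies [13].

Here we prove that random placement is optimal in Euclidean space at every density, with an error that decays faster than any power of $L$. The inequality allows unequal radii, which lets us treat variable-length codes. From it we derive a converse for arbitrary entropy-coded quantizers, and show that lattices meet this converse. In particular, at high resolution no aggregation scheme saves more than $O(L\exp(-L^{1/500}))$ bits per block over UVeQFed with a good lattice.

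Section II sets up the problem. Section III presents the coverage inequality, and Section IV derives its consequences for quantization and FL. Section V concludes, and the appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean norm, $V_L$ for the volume of the unit ball in $\mathbb R^L$, and
$$\varepsilon_L\triangleq\exp(-L^{1/500}).$$
Logarithms and entropies are natural. The letter $C$ and all implied constants are absolute. Every theorem is stated for $L\ge L_0$, where $L_0$ is an absolute constant.

## II. System Model

### A. Rate-Constrained Aggregation

We consider one block of one FL round. User $k\in\{1,\dots,K\}$ holds an update $h^{(k)}\in[0,1]^L$, and the server estimates $\sum_k\alpha_kh^{(k)}$ for given weights $\alpha_k$. The block may be the entire model. We allow every scheme of the following form.

- *A1.* The users and the server share a random seed that is independent of the updates.
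- *A2.* Given the seed, each user encodes its update with a prefix-free code. For every input, the expected length is at most $B$ bits.
- *A3.* The server applies an arbitrary joint decoder.

Let $D^\star(B)$ be the infimum, over such schemes, of the worst-case mean-squared error per entry.

### B. Problem Formulation

Let $X$ be uniform on $[0,1]^L$. A quantizer $Q$ is a measurable map with countable range, and its distortion is $D(Q)=\frac1L\mathbb E\|X-Q(X)\|^2$. Zador's two constants are
$$G_L^{\rm ec}\triangleq\inf_Q e^{2H(Q(X))/L}D(Q),\qquad G_L^{\rm fr}\triangleq\inf_Q|{\rm range}(Q)|^{2/L}D(Q).$$
A lattice with Voronoi cell $\mathcal P$ has normalized second moment $\frac1L{\rm vol}(\mathcal P)^{-1-2/L}\int_{\mathcal P}\|x\|^2dx$. We denote the infimum over lattices by $G_L^{\rm lat}$. Restricting a fine lattice to the cube shows that $G_L^{\rm fr}\le G_L^{\rm lat}$. Zador's bounds read
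$$\frac{1}{(L+2)V_L^{2/L}}\le G_L^{\rm ec}\le G_L^{\rm fr}\le Z_L\triangleq\frac{\Gamma(1+2/L)}{L\,V_L^{2/L}}.\tag{1}$$

A distortion ratio $\varrho$ corresponds to $\frac L2\log_2\varrho$ bits per block. The two ends of (1) therefore differ by $(1-\gamma_E)\log_2e\approx0.61$ bit in the limit, where $\gamma_E$ is Euler's constant. Our aim is to determine the three constants, and $D^\star(B)$, far more precisely than this.

## III. A Sharp Coverage Inequality

### A. Main Result

A family of balls is *periodic* if it consists of the translates of finitely many balls by a lattice. Its *density* is the total volume of these finitely many balls, divided by the volume of a period.

**Theorem 1.** *Consider a periodic family of balls in $\mathbb R^L$ with density $t$. Suppose that all radii lie in $[(1-L^{-1/4})r,(1+L^{-1/4})r]$ for some $r>0$. Then the uncovered fraction of space is at least*
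$$e^{-t}-\varepsilon_L.$$

*Proof:* See Appendix A.

Independent uniform centers in a large period leave an expected fraction close to $e^{-t}$ uncovered. The main term in Theorem 1 is therefore exact.

### B. Discussion

The proof lets each center perform an independent Brownian motion, as in Gaussian interpolation [14]. After a long time, the events that different balls cover a given point are individually rare. Jensen's inequality then gives the bound $e^{-t}$. Along the way, the uncovered fraction changes at a rate determined by the angles between pairs of nearby centers, as seen from the point.

These angles fall into three classes.

- Obtuse angles are negligibly rare. This is an analogue of Talagrand's positivity principle [15]; see also [16].
- Acute angles contribute with the favorable sign.
- Nearly right angles contribute a function of time that is close to a polynomial.

The main step controls this polynomial at late times by the gap in Jensen's inequality, and extrapolates back to time zero. Every non-negligible loss is then a small fraction of a gain, which is why no error of order $1/L$ remains. Points covered by very many balls are removed by stopping a martingale, in the spirit of stochastic localization [17]. The comparison of acute and nearly right angles resembles a linear programming bound [13].

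The exponent $1/500$ is not optimized, and the proof gives a very large $L_0$. The results concern the high-dimensional limit and do not apply to the small lattices used in the experiments of [2].

## IV. Performance Analysis

### A. Quantization Error Bound

We begin with a converse that holds at every rate.

**Theorem 2.** *Every quantizer $Q$ with finite output entropy satisfies*
$$D(Q)\ge(1-2\varepsilon_L)\,Z_L\,e^{-2H(Q(X))/L}.$$

*Proof:* See Appendix B.

Thus cells of unequal size, combined with variable-length coding, give essentially no advantage over a fixed-rate random codebook.

### B. Optimality of Lattices

Let $G_L^{\rm cs}$ denote the lower bound conjectured in [9], whose definition is recalled in Appendix C.

**Theorem 3.** *The three quantization constants satisfy*
$$(1-2\varepsilon_L)Z_L\le G_L^{\rm ec}\le G_L^{\rm fr}\le G_L^{\rm lat}\le(1+e^{-L/8})Z_L.$$
*Moreover, $G_L^{\rm ec}>G_L^{\rm cs}$.*

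*Proof:* See Appendix C.

The upper bound is a consequence of a theorem of Rogers [18]. Combined with Theorem 2, it confirms the predicted equality of Zador's two constants up to a stretched-exponential error. The last assertion shows that the Conway–Sloane bound holds in high dimension even when entropy coding is allowed.

### C. Minimax Aggregation Error

**Theorem 4.** *For every $K$, all weights $\alpha_k$, and every $B$,*
$$2^{2B/L}D^\star(B)\ge(1-2\varepsilon_L)Z_L\sum_k\alpha_k^2.$$
*Subtractive dithered lattice quantization achieves, along integer $B$,*
$$\limsup_{B\to\infty}2^{2B/L}D^\star(B)\le(1+e^{-L/8})Z_L\sum_k\alpha_k^2.$$

*Proof:* See Appendix D.

The converse covers correlated dithers, biased estimators, user-dependent encoders and joint decoding. At high resolution, these options together are worth at most $O(L\varepsilon_L)$ bits per user and block.

## V. Conclusions

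We proved that random placement of nearly congruent balls is optimal in high dimension up to a stretched-exponential error. This fixes the entropy-coded, fixed-rate and lattice quantization constants, as well as the high-resolution minimax error of federated averaging. Two questions remain open: whether the error is exponentially small in $L$, and whether the constants are exactly equal in a given large dimension.

## Appendix

### A. Proof of Theorem 1

Rescale so that $r=L$. Put $\eta=L^{-1/4}$ and $n=\lceil L^{1/400}\rceil$, so that $\eta=O(n^{-100})$. We use the parameters
$$R=n^4,\quad M=n^6,\quad\omega=n^{-10},\quad\delta=n^{-70},\quad\delta_1=n^2\delta,$$
and the times
$$s_0=e^{-2n},\quad T=n^{42},\quad S=n^{45},\quad s_1=n^{73}.$$

A quantity is *negligible* if it is $O(L^Ce^{-n})$, and $\mathsf{ng}$ denotes any such quantity. It suffices to bound the uncovered fraction below by $e^{-t}-\mathsf{ng}$. We may therefore assume $t\le n$.

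#### 1) Smoothing the Balls

Let ball $\mathcal B_i$ have center $c_i$ and radius $r_i$, and let $\langle\cdot\rangle$ denote the average over a period. For a standard Brownian motion $W$, define
$$p_i(s,x)=\Pr(x+W_s\in\mathcal B_i),\quad\lambda=\sum_ip_i,\quad F=\prod_i(1-p_i),\quad U(s)=\langle F\rangle.$$
For $s>0$, Gaussian decay justifies termwise differentiation of all sums and products below. We have $\langle\lambda\rangle=t$, and $U(0)$ is the uncovered fraction.

Shifting $\mathcal B_i$ by $h$ changes its indicator on a set of volume at most $2L\|h\|{\rm vol}(\mathcal B_i)/r_i$. Hence $U(0)=U(s_0)+\mathsf{ng}$.

Set $u_i=(x-c_i)/L$ and $v_i=\|x-c_i\|^2/(2L)$. At a fixed time, write $p_i=f_i(v_i)$ and $\theta_i=-f_i'$, so that $\nabla p_i=-\theta_iu_i$. We call $i$ *regular* at $(s,x)$ if $|a_i|\le R$, where
$$a_i\triangleq\frac{v_i-r_i^2/(2L)-s/2}{\sqrt s}.$$
Put $\kappa_s=1+3R/\sqrt s$ and $\kappa_*=e^{5n}$. Derivatives of $f_i$ and $\theta_i$ are taken with respect to $v_i$.

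**Lemma A.1.** *Let $s\in[s_0,s_1]$ and $m\ge1$.*

*(i) Everywhere, $|\theta_i^{(m)}|\le(3m\kappa_*)^m\theta_i$ and $0<\theta_i\le2\kappa_*p_i$.*

*(ii) If $i$ is regular, then $|\theta_i^{(m)}|\le(3m\kappa_s)^m\theta_i$ and $\theta_i\le4\kappa_sp_i(1-p_i)$.*

*(iii) If $i$ is regular and $s\ge T$, then $p_i/2\le\theta_i\le3p_i$, $p_i\le e^{-s/9}$, and*
$$|(\partial+1)^mf_i|\le(Cm^2R/\sqrt T)^mp_i.$$

Let $X_s$ be a Brownian motion run with $s$ *decreasing*, started from a point $X_{s_1}$ uniform in a period. Inside expectations, functions are evaluated at $(s,X_s)$. For periodic $\Phi$ we then have $\mathbb E\Phi_s=\langle\Phi(s,\cdot)\rangle$. Each $p_i$, and also $\lambda$, is a martingale along this motion.

**Lemma A.2.** *For every $s\in[s_0,s_1]$, and at every stopping time with values in $[T,s_1]$, respectively,*
$$\Big\langle\sum_{i\ \rm irregular}\theta_i(1+\|u_i\|)^{2n+2}\Big\rangle\le e^{-R^2/100},\qquad\mathbb E\sum_{i\ \rm irregular}p_i(1+\|u_i\|)^{2M+4}\le e^{-R^2/100}.$$

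Suppose that the motion is killed at a stopping time $\tau$, and let $\chi_s=1\{\tau<s\}$ indicate survival to time $s$. Put $\mathcal G=\frac12\Delta_x-\partial_s$. For $s<s'$, Dynkin's formula gives
$$\mathbb E[\chi_s\Phi_s]+\mathbb E[\Phi_\tau;\,s\le\tau<s']=\mathbb E[\chi_{s'}\Phi_{s'}]+\int_s^{s'}\mathbb E[\chi\,\mathcal G\Phi].\tag{A.1}$$

#### 2) Pairs of Balls

Let $\rho_{ij}=1-\|c_i-c_j\|^2/(2L^2)$. If $i$ and $j$ are regular, then $u_i\cdot u_j=\rho_{ij}+O(\eta)$. We divide the pairs into three classes that do not depend on $(s,x)$:

- the *far* pairs $\mathcal F$, with $\rho_{ij}<-\delta/10$;
- the *nearly orthogonal* pairs $\mathcal N$, with $-\delta/10\le\rho_{ij}\le\delta_1$;
- the *close* pairs $\mathcal C$, with $\rho_{ij}>\delta_1$.

For a class $\mathcal K$, define the following sums over ordered pairs, where $\mathcal C$ includes $i=j$:
$$\Pi_{\mathcal K}=\sum_{\mathcal K}p_ip_j,\qquad\Sigma_{\mathcal K}=\sum_{\mathcal K}\nabla p_i\cdot\nabla p_j.$$
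They satisfy
$$\mathcal G\Pi_{\mathcal K}=\Sigma_{\mathcal K},\qquad\Sigma_{\mathcal F}+\Sigma_{\mathcal N}+\Sigma_{\mathcal C}=\|\nabla\lambda\|^2.\tag{A.2}$$

Give each factor $p_i$ its own spatial variable $x_i$, and put $A_{ij}=\nabla_{x_i}\cdot\nabla_{x_j}$. All variables are set equal to $x$ after the last differentiation. Let $D_{\mathcal K}$ be the sum of $A_{ij}$ over the unordered pairs $i\ne j$ in $\mathcal K$. These operators commute. Define
$$\gamma_m(s)=\langle D_{\mathcal N}^mF\rangle,\qquad\beta_m(s)=\langle(D_{\mathcal C}+D_{\mathcal F})D_{\mathcal N}^mF\rangle.$$
By the heat equation, $\partial_s$ acts as $\frac12\Delta_x-D_{\mathcal F}-D_{\mathcal N}-D_{\mathcal C}$. A Laplacian has zero average, so
$$\gamma_0=U,\qquad\gamma_m'=-\gamma_{m+1}-\beta_m.\tag{A.3}$$

Finally, put $w_i=\theta_i/(1-p_i)$ and
$$b(s)=\Big\langle F\sum\rho_{ij}w_iw_j\Big\rangle\ge0,$$
where the sum is over unordered close pairs of distinct regular indices.

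**Lemma A.3.** *For $s\in[s_0,s_1/2]$, we have $\langle\Pi_{\mathcal F}1\{\lambda\le n^3\}\rangle\le e^{-n^2/2}$.*

**Lemma A.4.** *For $s\in[s_0,S]$ and $1\le m\le n$,*
$$\beta_0\ge\frac b2-\frac{\mathsf{ng}}s,\qquad s^m|\beta_m|\le\omega^mb+\frac{\mathsf{ng}}s,\qquad s^n|\gamma_{n+1}|\le\frac{\mathsf{ng}}s.$$
*Moreover, $|D_{\mathcal N}F|\le\omega F/s$ up to a nonnegative function with negligible average.*

Let $\Xi(y)=e^{-y}-1+y$, and define the relative Jensen gap
$$g=\langle\Xi(\lambda(T,\cdot)-t)\rangle\ge0.$$
Kill the motion at the largest $s\in[T,s_1]$ for which $|\lambda-t|\ge1$. Call this time $\tau$, with $\tau=0$ if there is none.

**Lemma A.5.** *For this killing rule,*
$$\Pr(\tau\ge T)\le3g,\qquad\int_T^S\mathbb E[\chi_s\Sigma_{\mathcal C}]\,ds\le7g+\mathsf{ng}.$$

#### 3) Bound on the Uncovered Fraction

Put $g_0=e^{-t}g$, $b_0=\int_{s_0}^Tb$ and $b_1=\int_T^Sb$.

We first treat the interval $[T,S]$. We have $0\le e^{-\lambda}-F\le\sum_ip_i^2$. For $s\ge T$, the right side has negligible average by Lemmas A.1(iii) and A.2. The definition of $g$ and Jensen's inequality thus give
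$$U(T)=e^{-t}+g_0+\mathsf{ng},\qquad U(S)\ge e^{-t}-\mathsf{ng}.\tag{A.4}$$

Next we bound $\gamma_1(s)=\mathbb E[D_{\mathcal N}F]$ from below, according to whether the path has survived.

On surviving paths, the same two lemmas allow us to replace $D_{\mathcal N}F$ by $\frac12F\Sigma_{\mathcal N}$. There $F\le e^{1-t}$, and $\Sigma_{\mathcal N}\ge-\Sigma_{\mathcal C}-\Sigma_{\mathcal F}$ by (A.2). The regular terms of $\Sigma_{\mathcal C}$ are nonnegative, and $\Sigma_{\mathcal F}$ is negligible by Lemma A.3. Surviving paths therefore contribute at least $-2e^{-t}\mathbb E[\chi_s\Sigma_{\mathcal C}]-\mathsf{ng}$.

For killed paths, note that $e^{-y}\le2\Xi(y)+2$, and that $\mathbb E\,\Xi(\lambda_s-t)\le g$ by convexity. Lemma A.5 then gives $\mathbb E[(1-\chi_s)F]\le8g_0$. By Lemma A.4, killed paths contribute at least $-8\omega g_0/s-\mathsf{ng}$.

Integrating and applying Lemma A.5, we obtain
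$$\int_T^S\max(-\gamma_1,0)\le15g_0+\mathsf{ng}.$$
On the other hand, (A.3), (A.4) and Lemma A.4 give $\int_T^S\gamma_1+b_1/2\le g_0+\mathsf{ng}$. Consequently,
$$\int_T^S|\gamma_1|\le31g_0+\mathsf{ng},\qquad b_1\le32g_0+\mathsf{ng}.\tag{A.5}$$

We now extrapolate to $[s_0,T]$. Let
$$P(s)=\sum_{m=0}^{n-1}\gamma_{m+1}(S)\frac{(S-s)^m}{m!}.$$
Iterating (A.3) yields
$$\gamma_1(s)-P(s)=\sum_{m=1}^n\int_s^S\frac{(y-s)^{m-1}}{(m-1)!}\beta_m(y)\,dy+\int_s^S\frac{(y-s)^{n-1}}{(n-1)!}\gamma_{n+1}(y)\,dy.$$
Since $\log(S/s_0)=O(n)$, Lemma A.4 implies
$$\int_{s_0}^S|\gamma_1-P|\le2\omega(b_0+b_1)+\mathsf{ng}.\tag{A.6}$$

Legendre polynomials are bounded by one on their interval, so expanding $P$ in them gives $\max_{[0,S]}|P|\le(n^2/S)\int_0^S|P|$. As $n^2T/S=1/n$, it follows that
$$\int_0^T|P|\le\frac2n\int_T^S|P|.$$
Together with (A.5) and (A.6), this shows that
$$\int_{s_0}^T|\gamma_1|\le\frac{62}ng_0+4\omega(b_0+32g_0)+\mathsf{ng}\le g_0+\frac{b_0}2+\mathsf{ng}.$$

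Finally, (A.3), (A.4) and Lemma A.4 give
$$U(0)\ge e^{-t}+g_0+\frac{b_0}2-\int_{s_0}^T|\gamma_1|-\mathsf{ng}\ge e^{-t}-\mathsf{ng}.\qquad\blacksquare$$

#### 4) Deferred Proofs

**Proof of Lemma A.1.** Drop the index $i$. Let $d=\|x-c\|$, $z=rd/s$ and $\nu=L/2$. The divergence theorem expresses $\nabla p$ as an integral over the boundary sphere. Evaluating it, and using the product formula for the Bessel function $I_\nu$, we get
$$\theta(v)\ \propto\ e^{-Lv/s}z^{-\nu}I_\nu(z)\ \propto\ e^{-Lv/s}\prod_{j\ge1}(1+v/\zeta_j),\qquad\zeta_j>0.$$
In particular, $\theta$ is log-concave. Put
$$\ell=(\log\theta)',\qquad\sigma^2=-\ell'=\sum_j(v+\zeta_j)^{-2}.$$
For complex $y$ we have $|(1+y)e^{-y}|\le e^{|y|^2/2}$. Hence $|\theta(v+h)e^{-\ell h}|\le\theta(v)e^{\sigma^2|h|^2/2}$ for complex $h$. For any real $q$, Cauchy's estimate on the circle of radius $1/(|\ell+q|+\sigma)$ gives
$$|(\partial+q)^m\theta|\le\big(3m(|\ell+q|+\sigma)\big)^m\theta.\tag{A.7}$$

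Amos's bounds [19] state that $zI_{\nu+1}(z)/I_\nu(z)=\sqrt{z^2+\mu^2}-\mu$ for some $\mu\in[\nu,\nu+1]$. Therefore
$$\ell+\frac Ls=\sum_j\frac1{v+\zeta_j}=\frac{\sqrt{z^2+\mu^2}-\mu}{2v}\le\frac{r^2}{s^2}.\tag{A.8}$$
It follows that $|\ell|+\sigma\le\kappa_*$ everywhere. Also $p=\int_v^\infty\theta\ge\theta/\kappa_*$. With (A.7), this proves (i).

Suppose now that $|a|\le2R$. Then $d=L(1+O(\eta))$ and $d-r=(s/2+a\sqrt s)(1+O(\eta))$. By (A.8),
$$\ell=-\frac{L(d-r)}{ds}-\frac{L\mu}{d^2}+O(s/L)=-1-\frac{a+o(1)}{\sqrt s},\qquad\sigma^2\le\frac z{2v^2}\le\frac3s.\tag{A.9}$$
Thus $|\ell+1|+\sigma\le3R/\sqrt s$ in this range. At a regular point, integrate $\theta$ over an interval of length $1/\kappa_s$ on either side of $v$. This gives $\theta\le2\kappa_s\min(p,1-p)$, and (ii) follows.

If also $s\ge T$, then $\kappa_s=1+o(1)$ and $\ell=-1+o(1)$. Log-concavity gives $\theta(v+y)\le\theta(v)e^{-y/2}$ for $y\ge0$. Hence $p/2\le\theta\le3p$. Enclosing the ball in a half-space gives $p\le e^{-(d-r)^2/(2s)}\le e^{-s/9}$.

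Since $\sigma$ decreases in $v$, the value of $|\ell+1|+\sigma$ at $v+y$ is at most $3R(1+y)/\sqrt T$. By (A.7),
$$|(\partial+1)^mf(v)|\le\theta(v)\int_0^\infty e^{-y/2}\Big(\frac{9mR(1+y)}{\sqrt T}\Big)^mdy\le\Big(\frac{Cm^2R}{\sqrt T}\Big)^mp.\qquad\blacksquare$$

**Proof of Lemma A.2.** In the variable $a$, the measure $\theta\,dx$ has a log-concave density $\pi(a)\propto v^{L/2-1}\theta$. By (A.9), $(\log\pi)'=-a+o(1)$ for $|a|\le2R$. Hence $\int\pi\ge\pi(0)$, and $\pi(a)\le\pi(0)e^{-R|a|/3}$ for $|a|\ge R$. Since $1+\|u\|\le4+|a|$,
$$\int_{|a|>R}\theta(1+\|u\|)^{2n+2}dx\le e^{-R^2/4}\int\theta\,dx\le2\kappa_*e^{-R^2/4}{\rm vol}(\mathcal B).$$
Summing over one period proves the first bound.

At a stopping time, $p_i$ is the conditional probability that $X_0\in\mathcal B_i$. The second expectation is therefore at most $t$ times the largest, over $i$, of
$$\mathbb E\sup_{T\le s\le s_1}(1+\|u_i\|)^{2M+4}1\{|a_i|>R\}.$$
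Here the path is a forward Brownian motion started uniformly in $\mathcal B_i$.

Along this path, $N_s=v(s)-v(0)-s/2$ is a martingale with quadratic variation $\int\|u\|^2ds$. Gaussian tail bounds give
$$\Pr(\sup\|u\|^2>2)\le e^{-L},\qquad\mathbb E\sup(1+\|u\|)^{4M+8}\le C^M.$$
The initial offset $r^2/(2L)-v(0)$ exceeds $R\sqrt T/2$ with probability at most $e^{-R^2}$. Next consider a dyadic interval $[y,2y]$. By the exponential martingale inequality, the probability that $|N_s|$ reaches $R\sqrt y/2$ there while $\sup\|u\|^2\le2$ is at most $2e^{-R^2/32}$.

The path is thus irregular at some time in $[T,s_1]$ with probability at most $e^{-R^2/33}$. Cauchy–Schwarz completes the proof, since $M=o(R^2)$. $\blacksquare$

**Proof of Lemma A.3.** In this proof only, kill the motion when $\lambda\ge e^{n^2}$. By Doob's inequality, this happens with probability at most $te^{-n^2}$.

A regular far pair satisfies $\nabla p_i\cdot\nabla p_j\le0$. For $s\ge T$, Lemma A.1(iii) improves this to
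$$\nabla p_i\cdot\nabla p_j\le-\frac\delta{80}p_ip_j.$$
Now consider the pairs that contain an irregular index. By Lemmas A.1(i) and A.2, on surviving paths they contribute at most $e^{O(n^2)-R^2/100}$ in expectation to $\Sigma_{\mathcal F}$. The same holds for $\Pi_{\mathcal F}$ when $s\ge T$.

Apply (A.1) to $e^{-\delta s/80}\Pi_{\mathcal F}$ above time $T$, and to $\Pi_{\mathcal F}$ below time $T$. The killing terms are nonnegative and may be dropped. For $s\le s_1/2$, we obtain
$$\mathbb E[\chi_s\Pi_{\mathcal F}]\le e^{2n^2-\delta s_1/160}+s_1e^{O(n^2)-R^2/100}\le e^{-n^2}.$$
Killed paths with $\lambda_s\le n^3$ add at most $n^6te^{-n^2}$. $\blacksquare$

**An expansion rule.** The remaining two proofs use the following form of the chain rule. View a product of $m$ operators $A_{ij}$ as a multigraph with $m$ edges, each having two ends. Since $\nabla v_i=u_i$ and $\nabla u_i=I/L$, the product expands into a sum over partial matchings of edge ends that share a vertex. There are at most $(2m)^{2m}$ such matchings. Each joins the edges into paths and cycles, and contributes the product of the following factors.

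- A vertex with $d$ ends and $l$ matched pairs gives the derivative of order $d-l\ge1$ of its function.
- A path of $e$ edges from $i$ to $j$ gives $L^{1-e}u_i\cdot u_j$.
- A cycle of $e\ge2$ edges gives $L^{1-e}$.

If all vertices are regular, a component with $e\ge2$ edges has modulus at most $(2/\sqrt L)^e$.

**Proof of Lemma A.4.** All the multigraphs involved have at most $n+1$ edges. The undifferentiated factors $1-p_l$ have product at most $e^{2n+2-\lambda}$.

First consider terms with an irregular vertex. Single out the irregular vertex with the largest $\|u_i\|$, apply Lemma A.1(i), and sum over the other vertices. The total is at most
$$e^{O(n^2)}e^{-\lambda}(1+\lambda)^{2n+2}\sum_{i\ \rm irregular}\theta_i(1+\|u_i\|)^{2n+2}.$$
Its average is at most $e^{-n^3}$ by Lemma A.2. In the same way, the fully regular terms total at most $e^{O(n^2)}e^{-\lambda}(1+\lambda)^{2n+2}$, which is at most $e^{-n^3/2}$ when $\lambda>n^3$. Both bounds remain negligible after multiplication by $S^{n+1}$.

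It remains to treat regular terms with $\lambda\le n^3$. Factor out $F$ and choose the edge ends one at a time, using Lemma A.1(ii). An end at a new vertex costs $w_i\le4\kappa_sp_i$. An end at one of the at most $2n+2$ earlier vertices costs at most $3n\kappa_s$. Summed over its choices, each end therefore costs at most $5n^3\kappa_s$.

Counting matchings costs at most $5n^2$ per edge. The paths and cycles cost at most $2\delta_1$ for each edge in $\mathcal N$, at most $2\rho_{ij}$ for an edge in $\mathcal C$, and at most $2$ for an edge in $\mathcal F$. Since $s\kappa_s^2\le3S$, each operator $D_{\mathcal N}$ costs at most
$$250\,n^{10}\delta\kappa_s^2\le750\,n^{-15}/s.$$
This proves the claims about $\gamma_{n+1}$ and $D_{\mathcal N}F$.

For $\beta_m$, choose the close or far edge first. Close edges contribute at most
$$10n^2(750n^{-15}/s)^m\,b\le(\omega/s)^mb$$
when $m\ge1$, and they contribute at least $b/2$ when $m=0$. Far edges contribute in modulus at most
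$$Cn^2\kappa_s^2(\omega/s)^m\langle\Pi_{\mathcal F}1\{\lambda\le n^3\}\rangle,$$
which is $\mathsf{ng}/s^{m+1}$ by Lemma A.3. $\blacksquare$

**Proof of Lemma A.5.** Write $\overline\Phi(s)=\mathbb E[\chi_s\Phi_s]$. By optional stopping, $\mathbb E\,\Xi(\lambda_{\max(\tau,T)}-t)\le g$. Since $\Xi(y)\ge\min(y^2,1)/3$, we get $\Pr(\tau\ge T)\le3g$. Applying (A.1) to $(\lambda-t)^2$ also gives
$$\int_T^{s_1}\overline{\|\nabla\lambda\|^2}\,ds\le3g.\tag{A.10}$$

On surviving paths, and at any killing time $\tau\in[T,s_1)$, we have $\lambda\le n+1$. This lets us discard irregular pairs throughout the proof. Indeed, by Lemma A.1(i) and the expansion rule, every pair term below is at most
$$e^{O(nM)}\big(1+\max(\|u_i\|,\|u_j\|)\big)^{2M+4}p_ip_j.$$
As $nM=o(R^2)$, Lemma A.2 shows that irregular pairs contribute negligibly, both at fixed times and at $\tau$.

*Step 1: Close pairs decay quickly.* Lemma A.1(iii) gives $\overline\Sigma_{\mathcal C}\ge\frac{\delta_1}8\overline\Pi_{\mathcal C}-\mathsf{ng}$. Applying (A.1) to $\Pi_{\mathcal C}$, we obtain for $s\ge T$
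$$\int_s^{s_1}|\overline\Sigma_{\mathcal C}|\le\frac8{\delta_1}\overline\Sigma_{\mathcal C}(s)+3(n+1)^2g+\mathsf{ng}.\tag{A.11}$$

*Step 2: On a pair in $\mathcal N$, the operator $A_{ij}$ is nearly a scalar.* Fix a regular pair in $\mathcal N$ at a time $s\ge T$. Write $A=A_{ij}$ and $\rho=\rho_{ij}$. We claim that, with $\xi=\delta/n^2$,
$$|(A-\rho)^lp_ip_j|\le\xi^lp_ip_j,\qquad0\le l\le M+2.\tag{A.12}$$

Let $E_e(\partial_i,\partial_j)$ be the sum of the terms in the expansion of $A^e$ that have no one-edge component, with $E_0=1$. Separating the one-edge components and using the binomial theorem gives
$$(A-\rho)^lp_ip_j=\sum_{e=0}^l\binom leE_e\,\big((u_i\cdot u_j)\partial_i\partial_j-\rho\big)^{l-e}f_if_j,$$
where all coefficients are frozen at $x$.

Expand in powers of $\partial_i+1$ and $\partial_j+1$. By Lemma A.1(iii), each power costs a factor of at most $\zeta=CM^2R/\sqrt T=O(n^{-5})$. The operator in parentheses therefore costs at most $C(\eta+\delta_1\zeta)$, and $E_e$ costs at most $(CM^2/\sqrt L)^e$. Since
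$$C\big(\eta+\delta_1\zeta+M^2/\sqrt L\big)\le\xi,$$
the claim follows.

Let $\Omega$ be a polynomial of degree at most $M+2$, and let $\varrho\ge2\xi$. Taylor expansion at $\rho$, Cauchy's estimate and (A.12) give
$$\Big|\frac{\Omega(A)p_ip_j}{p_ip_j}-\Omega(\rho)\Big|\le\frac{2\xi}\varrho\max_{|z-\rho|\le\varrho}|\Omega(z)|.\tag{A.13}$$

*Step 3: An extrapolation kernel.* Let $\mathsf L_j$ be the Laguerre polynomials, and put
$$\phi(y)=\delta e^{-\delta y}\sum_{j=0}^{n-1}\mathsf L_j(\delta y).$$
The function $e^{-y}\mathsf L_j(y)$ has Laplace transform $z^j/(z+1)^{j+1}$, and $|\mathsf L_j(y)|\le e^{y/2}$ for $y\ge0$ [20]. Hence
$$|\phi(y)|\le n\delta e^{-\delta y/2},\qquad\int_0^\infty\phi(y)e^{-yz}dy=1-\Big(\frac z{z+\delta}\Big)^n.$$

Put $J=s_1/4$. For $0\le h\le J$, define the polynomial
$$\Psi_h(z)=\int_h^J\phi(y)\sum_{l=0}^M\frac{((h-y)z)^l}{l!}\,dy.$$
On the set $\{|z|\le2\delta_1,\ {\rm Re}\,z\ge-\delta/4\}$ we have $J|z|\le n^5$. As $M=n^6$ and $\delta J=n^3/4$, it follows that on this set
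$$|\Psi_h(z)|\le5n,\qquad z(1-\Psi_0(z))=z\Big(\frac z{z+\delta}\Big)^n+O(e^{-n^2}).\tag{A.14}$$

Apply (A.13) to $\Omega(z)=z(1-\Psi_0(z))$, in two cases.

- If $|\rho|\le\delta/10$, take $\varrho=\delta/20$. On this disc $|z/(z+\delta)|<1/e$, so $\Omega$ is negligible.
- If $\rho>\delta/10$, take $\varrho=\delta/(100n)$. On this disc, the modulus of the main term in (A.14) is at most twice its positive value at $\rho$. Also $\xi/\varrho=o(1)$.

In both cases,
$$(1-\Psi_0(A))A\,p_ip_j\ge-\mathsf{ng}\cdot p_ip_j.\tag{A.15}$$

*Step 4: Comparison of the two classes.* Fix $s\in[T,S]$. At time $s+h$, define
$$\Phi=\sum_{\mathcal N}\Psi_h(A_{ij})A_{ij}\,p_ip_j.$$
Then $\Phi=0$ at $h=J$. Differentiating the definition of $\Psi_h$ gives
$$z\Psi_h-\partial_h\Psi_h=\phi(h)+c_hz^{M+1},\qquad|c_h|\le2nJ^M/M!.$$
Therefore
$$\mathcal G\Phi=\phi(h)\Sigma_{\mathcal N}+c_h\sum_{\mathcal N}A_{ij}^{M+2}p_ip_j.$$
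On surviving paths, the last term is negligible by (A.12). At the killing time, (A.13) and (A.14) bound the regular part of $|\Phi|$ by $Cn\delta_1\lambda^2\le Cn^5\delta$. Thus (A.1) and (A.15) imply
$$\overline\Sigma_{\mathcal N}(s)\ge\int_0^J\phi(h)\overline\Sigma_{\mathcal N}(s+h)\,dh-Cn^5\delta g-\mathsf{ng}.$$

Since $s+J\le s_1/2$, identity (A.2) and Lemma A.3 give
$$|\overline\Sigma_{\mathcal N}|\le\overline{\|\nabla\lambda\|^2}+|\overline\Sigma_{\mathcal C}|+\mathsf{ng}$$
on the range of integration. Using $|\phi|\le n\delta$ together with (A.10) and (A.11), we get
$$\overline\Sigma_{\mathcal N}(s)\ge-\frac8n\overline\Sigma_{\mathcal C}(s)-Cn^5\delta g-\mathsf{ng}.$$
Substituting this into (A.2) yields
$$\overline\Sigma_{\mathcal C}(s)\le2\,\overline{\|\nabla\lambda\|^2}(s)+Cn^5\delta g+\mathsf{ng}.$$
Integrate over $[T,S]$. The lemma follows from (A.10) and $n^5\delta S=o(1)$. $\blacksquare$

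### B. Proof of Theorem 2

Let $Q$ take the value $c_i$ with probability $q_i>0$, and put $H=H(Q(X))$. Rescale the cube to have volume $V_Le^H$. With $\Gamma_L=\Gamma(1+2/L)$, the claim becomes
$$\mathbb E\|X-Q(X)\|^2\ge(1-2\varepsilon_L)\Gamma_L.$$

Set $\mu=2\Gamma_L/L$ and $o_i=\mu(\log(1/q_i)-H)$, so that $\sum_iq_io_i=0$. Extend the codebook periodically, with the cube as a period. Let $Y$ be the minimum of $\|X-c_i\|^2+o_i$ over all codewords and their translates. Then
$$\mathbb E\|X-Q(X)\|^2\ge\mathbb EY.$$

The event $Y\le h$ says that $X$ is covered by a periodic family of balls. The density of this family is
$$t(h)=\sum_iq_ie^{o_i/\mu}(h-o_i)_+^{L/2},$$
and only finitely many terms are nonzero. Put $t_*(h)=h_+^{L/2}$, and define the tangent bound
$$\Lambda(h)=e^{-t_*(h)}\big(1+t_*(h)-t(h)\big)\le e^{-t(h)}.$$

We first show that unequal offsets do not help. The function
$$\psi(o)=\int_{\mathbb R}e^{-t_*(h)}(h-o)_+^{L/2}dh$$
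is log-concave by Prékopa's theorem. Direct integration gives $\psi(0)=\mu$ and $\psi'(0)=-1$. Hence $e^{o/\mu}\psi(o)\le\psi(0)$ for every $o$, and
$$\int_{\mathbb R}(\Lambda-e^{-t_*})\,dh=\psi(0)-\sum_iq_ie^{o_i/\mu}\psi(o_i)\ge0.\tag{B.1}$$

Next we compare $\Pr(Y>h)$ with $\Lambda(h)$. Put $h_1=1+4\log L/L$.

*For $h\le0$,* the union bound gives $\Pr(Y>h)\ge1-t(h)=\Lambda(h)$.

*For $0<h\le h_1$,* a ball of radius $y\sqrt{\Gamma_L}$ contributes to $t(h)$ the amount
$$q_ie^{h/\mu}(\Gamma_L/e)^{L/2}\big(y^2e^{1-y^2}\big)^{L/2}\le CL^2q_i\,e^{-L(y-1)^2/2}.$$
The balls with $|y-1|>L^{-1/4}$ thus have total density at most $CL^2e^{-\sqrt L/2}$. Applying Theorem 1 to the remaining balls gives
$$\Pr(Y>h)\ge\Lambda(h)-\varepsilon_L-CL^2e^{-\sqrt L/2}.$$

*For $h>h_1$,* we have $t_*\ge L$ and $\Lambda-\Pr(Y>h)\le e^{-t_*}(1+t_*)$. The integral of the right side over this range is at most $e^{-L/2}$.

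Since $\int_0^\infty e^{-t_*}dh=\Gamma_L$, these three bounds and (B.1) yield
$$\mathbb EY-\Gamma_L=\int_{\mathbb R}\big(\Pr(Y>h)-e^{-t_*(h)}\big)dh\ge-(1+o(1))\varepsilon_L.$$
As $\Gamma_L\to1$, the theorem follows. $\blacksquare$

### C. Proof of Theorem 3

The lower bound is Theorem 2.

For the upper bound, draw a Haar-random lattice of covolume one. Let $\mathcal U(t)$ be the fraction of space left uncovered by balls of volume $t$ centered at its points. Rogers's theorem [18], in the form stated in [21], gives
$$|\mathbb E\,\mathcal U(t)-e^{-t}|\le Ce^{-t_L}\qquad\text{for }t\le t_L\triangleq\frac L4\log\frac{27}{16}-3\log L.$$
The event $\mathcal E=\{\mathcal U(t_L)<1/2\}$ therefore has probability $1-O(e^{-t_L})$.

A subset of the torus with measure above $1/2$, added to itself, fills the torus. Hence $\mathcal U(t)=0$ on $\mathcal E$ for $t\ge2^Lt_L$. By monotonicity of $\mathcal U$,
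$$\mathbb E\Big[1_{\mathcal E}\int_0^\infty\mathcal U(t)\,d(t^{2/L})\Big]\le\Gamma_L+O(e^{-t_L}).$$
The integral equals $LV_L^{2/L}$ times the normalized second moment of the lattice. Since $\frac14\log\frac{27}{16}>\frac18$, some lattice satisfies the stated bound.

We turn to the Conway–Sloane bound. Let $\mathcal T$ be the regular simplex whose vertices are the unit vectors $e_0,\dots,e_L$. Let $d_L$ be the mean squared distance from a uniform point of $\mathcal T$ to its nearest vertex. Let $N_L$ be the sum of the normalized solid angles at the vertices. The bound of [9] is
$$G_L^{\rm cs}=\frac{d_L}L\Big(\frac{N_L}{{\rm vol}(\mathcal T)}\Big)^{2/L},\qquad d_L=1+\frac2{L+2}-\frac2{L+1}\sum_{j=1}^{L+1}\frac1j.$$

For $y$ uniform on the facet opposite $e_0$, integration over the cone at $e_0$ gives
$$\frac{V_LN_L}{{\rm vol}(\mathcal T)}=(L+1)\,\mathbb E(1+\|y\|^2)^{-L/2}=\frac{L+1}e\big(1+O(1/L)\big).$$
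The last step holds because $L\|y\|^2$ has mean $2L/(L+1)$ and variance $O(1/L)$.

With $x=2(\log L+\gamma_E-1)/L$, we conclude that
$$\frac{G_L^{\rm cs}}{Z_L}=(1-x)e^x+O\Big(\frac{\log L}{L^2}\Big)=1-(2+o(1))\frac{\log^2L}{L^2}<1-2\varepsilon_L.\qquad\blacksquare$$

### D. Proof of Theorem 4

Draw the updates independently and uniformly from the cube, and fix the seed. Given all the messages, the updates remain independent. Hence the error of any decoder is at least $\sum_k\alpha_k^2D(Q_k)$, where $Q_k$ maps $h^{(k)}$ to its conditional mean given the $k$th message.

The entropy of $Q_k(h^{(k)})$ is at most $\log2$ times the expected length of that message. Apply Theorem 2 to each $Q_k$, and average over the seed using Jensen's inequality. This proves the converse.

For achievability, scale the lattice of Theorem 3 to have cell volume $V$, and let the users apply independent subtractive dithers. Their errors are then independent, have zero mean, and are uniform on $\mathcal P$ for every input [4]. The aggregation error per entry is therefore at most
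$$(1+e^{-L/8})Z_LV^{2/L}\sum_k\alpha_k^2.$$
The cell of every lattice point that can be selected lies in $[0,1]^L+3\mathcal P$. As $V\to0$, there are thus at most $(1+o(1))/V$ such points. A fixed-length code of $B$ bits therefore suffices with $V=(1+o(1))2^{-B}$. $\blacksquare$
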